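\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\newtheorem{Lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\title{Exact rates for analytic inference in finite populations: the H\'ajek process and its resampled version}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the accuracy of the Gaussian and resampling approximations to the H\'ajek empirical process, when the target is a superpopulation distribution function. We consider rejective, Sampford and Pareto sampling, with a size variable bounded above and below. The sampling and superpopulation components of the process are first coupled with their independent Gaussian limits, with uniform error of order $\log n/\sqrt n$. The same rate is then proved for the multinomial pseudo-population bootstrap. Both rates are exact for every continuous distribution function. The constants depend neither on the population size nor on the relationship between the study and size variables, and the sampling fraction may tend to zero. As an application, we bound the coverage error of resampling confidence bands.
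\end{abstract}

\section{Introduction}\label{s1}
Survey data are often used to learn about the model that generated a population. In this \emph{analytic} inference an estimator has two sources of error, the generation of the population and the selection of the sample. An approximation to its law has to reproduce both.

Conti and Di Iorio \cite{CD} treated the H\'ajek estimator of a distribution function under high entropy $\pi$ps designs. Their main result (Proposition 1) states that the two errors converge to independent Gaussian processes when the sampling fraction has a positive limit. They also showed (Proposition 4) that a two-phase multinomial resampling scheme has the same limit.

Other functional limit theorems are given in \cite{BLR} for distribution functions, and in \cite{BCC,Pas} for classes of functions under rejective sampling. General designs are treated in \cite{HW}; see \cite{Pop} for an additional condition needed there. Pseudo-population resampling for descriptive inference is studied in \cite{CMMA}. None of these theorems gives a rate for the convergence of the law of the process. For a single linear statistic, a rate is found in \cite{Ber}, and second order accuracy of a bootstrap under Poisson, simple random and with-replacement sampling is proved in \cite{WKP}.

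For i.i.d.\ data the benchmark is the rate $\log n/\sqrt n$ of Koml\'os, Major and Tusn\'ady \cite{KMT}, which also holds for Efron's bootstrap \cite{CHK}. We prove that this is the exact order of the error in both propositions of \cite{CD}, under the usual high entropy designs. For any other design, its total variation distance from rejective sampling is added to the upper bound.

The classical strong approximations do not apply directly, for three reasons. First, the inclusion indicators are dependent and unequally weighted, whereas the couplings for bridges in \cite{Cha,BG,DW} concern exchangeable increments. Second, to remove the dependence one must approximate weighted sums jointly with the sample size. The multivariate theorem of Zaitsev \cite{Zai} requires well conditioned covariance matrices, and ours can be singular. Third, the covariance of the finite population, or of the pseudo-population, differs from its limit by about $n^{-1/2}$. A time change of Brownian motion then gives only about $n^{-1/4}$. We handle the last two points with one comparison lemma, which refines the transport bound of Ledoux, Nourdin and Peccati \cite{LNP} in terms of Stein kernels. The use of Stein kernels for strong approximation goes back to Chatterjee \cite{Cha}.

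Section \ref{s2} lists the assumptions. Section \ref{s3} deals with the Gaussian approximation, Section \ref{s4} with resampling, and Section \ref{s5} with confidence bands. All proofs are in the Appendix.

\section{Assumptions and preliminaries}\label{s2}
Let $D_1,\dots,D_N$ be the sample inclusion indicators. Given $p_i\in(0,1)$ with sum $n$, the rejective design with parameters $p_i$ is the law of independent Bernoulli$(p_i)$ variables conditioned to have sum $n$ \cite{Haj}. Given $\pi_i\in(0,1)$ with sum $n$, the symbol $R$ denotes either the rejective design with inclusion probabilities $\pi_i$, which exists by \cite{CDL}, or the one with parameters $p_i=\pi_i$. All the propositions hold for both choices.

Fix $\delta\in(0,1)$. We use the following assumptions.
\begin{itemize}
\item[H1.] The population values $(y_i,x_i)$, $i\le N$, are i.i.d.\ copies of $(Y,X)$, which has law $H$. The size variable $X$ is positive and is scaled so that $\E X=1$.
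\item[H2.] A sample of fixed size $n\ge2$ is drawn by a design $P$, which may depend on the population. We put $f=n/N$ and $\pi_i=nx_i/\sum_jx_j$.
\item[H3.] $X\le1/\delta$ and $fX\le1-\delta$.
\item[H4.] $X\ge\delta$.
\end{itemize}
Let $\Delta$ be the total variation distance between $P$ and $R$, given the population. If some $\pi_i\ge1$, an event of exponentially small probability, put $\Delta=1$.

\begin{rem}\label{r1}
In \cite{CD}, $n/N\to f_0\in(0,1)$, and the $\pi_i$ are inclusion probabilities for each population. Read as holding almost surely for each $N$, this implies H3 and H4 for large $N$. Indeed, let $m_0$ and $m_1$ be the essential infimum and supremum of $X$. From $\pi_1\le1$ we get $(n-1)m_1\le(N-1)m_0$, so $f_0m_1\le m_0$. Moreover $m_0<1$ unless $X\equiv1$. If instead $\pi_i\le1$ is required only eventually, $X$ may approach zero; Proposition \ref{heavy} allows for this. The Hellinger condition of \cite{CD} is equivalent to $\Delta\to0$.
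\end{rem}

\begin{rem}\label{r2}
Under H1--H3, rejective, Sampford and Pareto sampling satisfy $\E\Delta=O(n^{-1/2})$ (Lemma \ref{designs}). We call them the \emph{standard designs}. For Pareto sampling, the $\pi_i$ are the target inclusion probabilities.
\end{rem}

Let $H_N$ be the empirical law of the population. Let $\widehat H$ give to each sampled pair $(y_i,x_i)$ a probability proportional to $1/\pi_i$. The distribution functions of $Y$ under $H$, $H_N$ and $\widehat H$ are denoted by $F$, $F_N$ and $\widehat F_H$. The last one is the H\'ajek estimator.

Write $\|\cdot\|$ for the supremum norm. We compare the laws of two processes by the Prokhorov distance in its coupling form,
\[
\rho(U,V)=\inf\{\epsilon:\ \Pr(\|U-V\|>\epsilon)\le\epsilon\text{ for some coupling of }U\text{ and }V\}.
\]
The exponent $q>0$ is arbitrary. Unless otherwise stated, the positive constants $C,c$ depend only on $\delta$ and $q$.

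\section{Empirical process in finite population sampling: rates of convergence}\label{s3}
We begin with a design-based inequality. It needs none of H1--H4, and places no restriction on the weights or on the ratios of the inclusion probabilities.

\begin{prop}\label{fixed}
Let $\pi_i\in(0,1)$ have sum $n$, put $\sigma_i^2=\pi_i(1-\pi_i)$, and suppose $d=\sum_i\sigma_i^2\ge2$. For any real $a_1,\dots,a_N$, a sample drawn by $R$ can be coupled with independent $g_i\sim N(0,\sigma_i^2)$ so that
\[
\Pr\Big(\max_{j\le N}\Big|\sum_{i\le j}a_i(D_i-\pi_i-g_i^\circ)\Big|>C\max_i|a_i|\,\log d\Big)\le Cd^{-q},
\]
where $g_i^\circ=g_i-\sigma_i^2d^{-1}\sum_jg_j$ and $C$ depends only on $q$.
\end{prop}

As in \cite{CD}, write
\[
W^H=\sqrt n(\widehat F_H-F)=W_n^H+\sqrt f\,W_N,
\]
where $W_n^H=\sqrt n(\widehat F_H-F_N)$ and $W_N=\sqrt N(F_N-F)$. With $I_y=\one(Y\le y)-F(y)$, let $W_1,W_2$ be independent centered Gaussian processes with kernels
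\begin{equation}\label{kern}
C_1(y,t)=\E[(X^{-1}-f)I_yI_t]-\frac{f^2\,\E[XI_y]\,\E[XI_t]}{\E[X(1-fX)]},\qquad C_2(y,t)=\E[I_yI_t],
\end{equation}
and put $W=W_1+\sqrt f\,W_2$. These are the kernels of \cite{CD}, evaluated at $f=n/N$. (In their formula for $C_1$, the last $-1$ belongs outside the inner parentheses, as their Corollary 1 requires.)

\begin{prop}\label{main}
Assume H1--H4. The following claims hold.

\noindent{\rm Claim 1 (Conditional approximation).} One can construct independent processes $W_1,W_2$ as above, with $W_1$ independent of the population, such that
\[
\Pr\Big(\|W_n^H-W_1\|+\|W_N-W_2\|>C\frac{\log n}{\sqrt n}\ \Big|\ \text{population}\Big)\le Cn^{-q}+\Delta
\]
outside a set of populations of probability at most $Cn^{-q}$.

\noindent{\rm Claim 2 (Rate for the whole process).} $\rho(W^H,W)\le C\log n/\sqrt n+\E\Delta$.

\noindent{\rm Claim 3 (Optimality).} If $F$ is continuous and $n\ge C$, every random distribution function $\widetilde F$ satisfies
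\[
\rho\big(\sqrt n(\widetilde F-F),W\big)\ge\frac{\delta}{10}\,\frac{\log n}{\sqrt n}.
\]
\end{prop}

For a standard design and continuous $F$, the distance $\rho(W^H,W)$ therefore has exact order $\log n/\sqrt n$. No other design or estimator approaches $W$ at a faster rate.

If $n/N$ has a positive limit and $\Delta\to0$, Claim 1 with $q=2$ and the Borel--Cantelli lemma give the three claims of Proposition 1 in \cite{CD}. Our bounds also hold when $n/N\to0$, however quickly.

The estimator has a jump of order $1/(nx_i)$ at a sampled unit, so small values of $X$ affect the rate. Without H4 we have the following bound, which is not claimed to be sharp.

\begin{prop}\label{heavy}
Assume H1--H3 and $\E X^{-1}\le1/\delta$. Let $\kappa\ge1$ and $t>0$ satisfy $\epsilon_0=\kappa\log n/\sqrt n+t\le1$. One can construct $W_1,W_2$, with the independence properties of Proposition \ref{main}, so that
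\[
\Pr\big(\|W_n^H-W_1\|+\|W_N-W_2\|>C\epsilon_0\big)\le Cn^{-q}+Ct^{-2}\,\E[X^{-1}\one(X<1/\kappa)]+\E\Delta .
\]
\end{prop}

Suppose $\E\Delta\to0$. The error then tends to zero in probability whenever $\E X^{-1}<\infty$, the condition that makes \eqref{kern} finite. If $\E X^{1-r}<\infty$ for some $r>2$, the choice $\kappa=n^{1/r}$, $t=\kappa\log n/\sqrt n$ gives the error $O_P(n^{1/r-1/2}\log n)$.

\section{Resampling procedure: exact order of accuracy}\label{s4}
The scheme studied in \cite{CD} has two phases.
\begin{itemize}
\item[] \emph{Phase 1.} Generate $N$ independent pairs $(y_i^*,x_i^*)$ from $\widehat H$.
\item[] \emph{Phase 2.} Select $n$ of them by a design $P^*$, with $\pi_i^*=nx_i^*/\sum_jx_j^*$ in the role of $\pi_i$.
\end{itemize}
Let $F_N^*$, $\widehat F_H^*$ and $\Delta^*$ be the resampled versions of $F_N$, $\widehat F_H$ and $\Delta$. Put
\[
W_n^{H*}=\sqrt n(\widehat F_H^*-F_N^*),\qquad W_N^*=\sqrt N(F_N^*-\widehat F_H),\qquad W^{H*}=\sqrt n(\widehat F_H^*-\widehat F_H).
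\]
The symbols $\Pr^*$ and $\E^*$ are conditional on the sample. The error of the procedure is the distance $\rho^*$, in the sense of $\rho$, between the conditional law of $W^{H*}$ and the unconditional law of $W^H$.

\begin{prop}\label{boot}
Assume H1--H4. Claims 1 and 2 hold outside a set of samples of probability at most $Cn^{-q}+\E\Delta$.

\noindent{\rm Claim 1 (Approximation of both components).} Conditionally on the sample, one can construct independent Gaussian processes $W_1,W_2$ with the true kernels \eqref{kern} such that
\[
{\Pr}^*\Big(\|W_n^{H*}-W_1\|+\|W_N^*-W_2\|>C\frac{\log n}{\sqrt n}\Big)\le Cn^{-q}+\E^*\Delta^*.
\]

\noindent{\rm Claim 2 (Resampling error).} $\rho^*\le C\log n/\sqrt n+\E\Delta+\E^*\Delta^*$.

\noindent{\rm Claim 3 (Exact order).} If $F$ is continuous and $P,P^*$ are standard designs, possibly different, then
\[
\Pr\Big(c\,\frac{\log n}{\sqrt n}\le\rho^*\le C\,\frac{\log n}{\sqrt n}\Big)\to1\qquad\text{as }n\to\infty .
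\]
\end{prop}

For the law of the whole process, resampling is thus exactly as accurate, up to constants, as a Gaussian approximation that uses the unknown true covariance.

\section{Application: confidence bands}\label{s5}
Fix $\alpha\in(0,1)$, and let $c^*_\alpha$ be the $(1-\alpha)$-quantile of $\|W^{H*}\|$ under $\Pr^*$.

\begin{cor}\label{band}
Assume H1--H4, let $F$ be continuous, and let $P,P^*$ be standard designs. Then, with $C$ depending only on $\delta$ and $\alpha$,
\[
\Big|\Pr\big(|\widehat F_H(y)-F(y)|\le c^*_\alpha/\sqrt n\ \text{ for all }y\big)-(1-\alpha)\Big|\le C\frac{\log n}{\sqrt n}.
\]
\end{cor}

Inverting the band gives simultaneous intervals for all superpopulation quantiles, with no density assumption. The lower bounds above concern the whole process, and do not show that this particular coverage bound is sharp.

\section{Appendix}
Couplings are realized on extensions of the probability space and are combined by gluing. Conditional couplings are selected measurably. Throughout, $k\ge2$ is an even integer, $\|\cdot\|_k$ is the $L^k$ norm of a random variable, and ``w.h.p.'' means with probability at least $1-Ce^{-k}$. For independent centered $Z_i$ bounded by $b$, Bernstein's inequality is used in the form $\|\sum Z_i\|_k\le C\{(k\sum\E Z_i^2)^{1/2}+kb\}$. We also use the following known facts.

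\begin{itemize}
\item[F1.] (Sakhanenko \cite{Sak}; see \cite[Theorem 1]{Zai}.) Let $\zeta_i$ be independent and centered, with $\lambda\E|\zeta_i|^3e^{\lambda|\zeta_i|}\le\E\zeta_i^2$. There are independent centered Gaussian $g_i$ with the same variances such that $\E\exp(c\lambda\max_j|\sum_{i\le j}(\zeta_i-g_i)|)\le1+\lambda(\sum\E\zeta_i^2)^{1/2}$, with $c$ absolute.
\item[F2.] (\cite{KMT}.) There is a coupling with $\Pr(\|W_N-W_2\|>C\log N/\sqrt N)\le CN^{-q}$.
\item[F3.] (\cite[Theorem 8.2.1]{AGS}.) Let a weakly continuous curve of probability laws $\mu_t$ on a Euclidean space satisfy $\frac{d}{dt}\int\psi\,d\mu_t=\int\langle b_t,\nabla\psi\rangle d\mu_t$ for all $\psi\in C_c^\infty$, with $\iint|b_t|^2d\mu_t\,dt<\infty$. Then some process with marginals $\mu_t$ has absolutely continuous paths solving $\dot z_t=b_t(z_t)$.
\item[F4.] (Gaussian isoperimetry \cite{Bog}.) If $\gamma$ is a centered Gaussian law with Cameron--Martin unit ball $\mathcal B$, and $\gamma(A)=\Phi(s)$, then $\gamma(A+r\mathcal B)\ge\Phi(s+r)$.
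\item[F5.] (\cite{Str}.) Suppose two laws satisfy $\mu(A)\le\gamma(A^\epsilon)+\eta$ for all closed $A$, where $A^\epsilon$ is the closed $\epsilon$-neighbourhood. Then they have a coupling in which the distance exceeds $\epsilon$ with probability at most $\eta$.
\item[F6.] The laws of independent Bernoulli variables conditioned on two values of their sum have a coordinatewise ordered coupling \cite{Efr,Str}. These laws, and multinomial laws, are negatively associated \cite{JP}. Kolmogorov's maximal inequality holds for negatively associated variables, up to an absolute constant \cite{Mat}.
\end{itemize}

\subsection{A comparison lemma}
Let $(\Omega,\nu)$ be a finite measure space divided into cells $\Omega_1,\dots,\Omega_m$. Let $v=(v^1,v^2):\Omega\to\R^2$ be measurable with $|v|\le1$. Let $\HH\subset L^2(\nu)$ consist of the functions that are, on each cell, a linear combination of $v^1$ and $v^2$. After deleting a null set, we may assume that an element of $\HH$ which vanishes almost everywhere vanishes everywhere. Write $|\cdot|_1$, $|\cdot|_2$ for the norms of $L^1(\nu)$, $L^2(\nu)$, and $|\cdot|_\infty$ for the supremum.

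The \emph{test functions} are $\chi=v^l\one(\Omega_{j+1}\cup\dots\cup\Omega_m)$, for $l=1,2$ and $0\le j<m$. For $\xi\in\HH$ put $[\xi]=\max_\chi|\langle\xi,\chi\rangle|$. By subtraction, $2[\xi]$ also controls sums over initial cells.

\begin{Lemma}\label{stein}
Let $m+\nu(\Omega)\le e^{Ak}$. Let $\hat\nu$ be a random finite measure, almost surely zero on each fixed $\nu$-null set, such that
\begin{equation}\label{bern}
\|\hat\nu(\varphi)-\nu(\varphi)\|_k\le A(\sqrt k\,|\varphi|_2+k|\varphi|_\infty)
\end{equation}
for all bounded measurable $\varphi$. Define a symmetric operator $\tau$ on $\HH$ by $\langle h,\tau h\rangle=\hat\nu(h^2)$. Let $Z$ be a random element, and let $\xi\in\HH$ be a random vector with finite $k$-th moment such that
\begin{equation}\label{kernel}
\E[\langle\xi,\Psi(\xi)\rangle\mid Z]=\E[\tr(\tau\Psi'(\xi))\mid Z]
\end{equation}
for all smooth $\Psi:\HH\to\HH$ with polynomially bounded derivative. Then there is a standard Gaussian vector $g\in\HH$, independent of $Z$, with $\Pr([\xi-g]>Ck)\le e^{-k}$. The constant $C$ depends only on $A$.
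\end{Lemma}

Condition \eqref{kernel} holds if $\hat\nu$ is a function of $Z$ and, given $Z$, $\xi$ is centered Gaussian with covariance $\tau$. Step 3 below is the interpolation argument of \cite{LNP}, with an antisymmetric correction of the velocity. The identities in Step 1 are of the type known for the LMS filter \cite{HSK} and for accretive operators \cite{McI}.

\begin{proof}[\textbf{Proof}]
\emph{Step 1: smoothing operators.} Define $L:\HH\to\HH$ by
\[
Lh=\Big\langle v,\ \sum_{b'<b}\int_{\Omega_{b'}}vh\,d\nu+\frac12\int_{\Omega_b}vh\,d\nu\Big\rangle\quad\text{on }\Omega_b .
\]
Then $\langle h,Lh\rangle=\frac12|\int vh\,d\nu|^2\ge0$. Hence, for $\eta\ge0$, both $J_\eta=(I+\eta L)^{-1}$ and $\Pi_\eta=I-J_\eta=\eta LJ_\eta$ are contractions.

Put $u=J_\eta h$ and $\theta_b=\eta\int_{\Omega_1\cup\dots\cup\Omega_b}vu\,d\nu$. On $\Omega_b$ we have $\Pi_\eta h=\langle v,(\theta_{b-1}+\theta_b)/2\rangle$. Since $u+\Pi_\eta h=h$,
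\[
|\theta_b|^2-|\theta_{b-1}|^2=2\eta\int_{\Omega_b}u\,\Pi_\eta h\,d\nu\le\frac\eta2\int_{\Omega_b}h^2d\nu .
\]
Summing over $b$ gives
\begin{equation}\label{sup}
|\Pi_\eta h|_\infty\le\sqrt\eta\,|h|_2 .
\end{equation}
Now let $h=\chi$. As $L$ is block triangular, $u$ vanishes on the first $j$ cells. On later cells $u=\langle v,e_l-(\theta_{b-1}+\theta_b)/2\rangle$, where $e_l$ is the $l$-th unit vector. Thus
\[
|e_l-\theta_b|^2-|e_l-\theta_{b-1}|^2=-2\eta\int_{\Omega_b}u^2d\nu\qquad(b>j).
\]
It follows that $|J_\eta\chi|_\infty\le1$ and $|J_\eta\chi|_2\le\eta^{-1/2}$. Put $S_\eta=\Pi_\eta^2$. From $I-S_\eta=(I+\Pi_\eta)J_\eta$ and \eqref{sup},
\begin{equation}\label{res}
|(I-S_\eta)\chi|_\infty\le2,\qquad|(I-S_\eta)\chi|_2\le2\eta^{-1/2}.
\end{equation}
Finally, let $Q_\eta=\Pi_\eta J_\eta$, so that $\partial_\eta S_\eta=2\Pi_\eta Q_\eta/\eta$. With $u'=J_\eta^2h$,
\[
\partial_\eta|J_\eta h|_2^2=-2\langle(I+\eta L)u',Lu'\rangle\le-2|Q_\eta h|_2^2/\eta .
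\]
Therefore
\begin{equation}\label{quad}
\int_0^\infty|Q_\eta h|_2^2\,\frac{d\eta}\eta\le|h|_2^2 .
\end{equation}

\emph{Step 2: a bilinear map.} Put $S=S_{1/k}$ and, with pointwise products,
\[
B(h',h)=2\int_0^{1/k}(Sh'-S_\eta h')\,\partial_\eta S_\eta h\;d\eta .
\]
Since $S_0=0$, we have $B(h,h)=(Sh)^2$. Fix $\chi$ and let $E_\eta=S\chi-S_\eta\chi$. By \eqref{res}, $|E_\eta|_\infty\le4$ and $|E_\eta|_2\le4\eta^{-1/2}$ for $\eta\le1/k$. We can write
\[
B(\chi,h)=4\int_0^{1/k}G_\eta\,\frac{d\eta}\eta,\qquad G_\eta=E_\eta\,\Pi_\eta Q_\eta h .
\]
With $c_\eta=|Q_\eta h|_2$, we have $|G_\eta|_1\le4\eta^{-1/2}c_\eta$ and, by \eqref{sup}, $|G_\eta|\le|E_\eta|\eta^{1/2}c_\eta$. So $|\langle G_\eta,G_{\eta'}\rangle|\le16c_\eta c_{\eta'}(\eta/\eta')^{1/2}$ for $\eta\le\eta'$. Schur's test and \eqref{quad} give the first bound below, and the Cauchy--Schwarz inequality and \eqref{quad} give the second:
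\[
|B(\chi,h)|_2\le C|h|_2,\qquad|B(\chi,h)(\omega)|\le Cs(\omega)|h|_2,\quad\text{where } s^2=\int_0^{1/k}E_\eta^2\,d\eta .
\]
Here $s^2\le16/k$ and $\nu(s^2)\le16\int_0^{1/k}\min\{\nu(\Omega),1/\eta\}\,d\eta\le Ck$.

Let $g_0$ be standard Gaussian in $\HH$, independent of $(\xi,\hat\nu,Z)$. Then $\E|B(\chi,g_0)|_2^2\le Ck$, and Gaussian concentration gives $\||B(\chi,g_0)|_2\|_k\le C\sqrt k$.

On each cell, $B(\chi,g_0)$ is a quadratic form in $v$, so it lies in a fixed space of dimension at most $3$. Its supremum on the cell is at most $6$ times its largest modulus at three fixed points. (Choose points that maximize the interpolation determinant within a factor $2$, and use Cramer's rule.) Each point value is Gaussian with variance at most $C/k$. Hence $\||B(\chi,g_0)|_\infty\|_k\le C(3m)^{1/k}\le C$. Applying \eqref{bern} conditionally on $g_0$, we obtain
\begin{equation}\label{chaos}
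\|(\hat\nu-\nu)(B(\chi,g_0))\|_k\le Ck .
\end{equation}

\emph{Step 3: transport.} Define a random operator $\Lambda$ on $\HH$ by
\[
\langle h',\Lambda h\rangle=\langle(I-S)h',(I+S)h\rangle-(\hat\nu-\nu)(B(h',h)).
\]
Then $\langle h,\Lambda h\rangle=|h|_2^2-\hat\nu((Sh)^2)$, so the symmetric part of $\Lambda$ is $I-S^\top\tau S$. By \eqref{res} and \eqref{chaos}, $\|\langle\chi,\Lambda g_0\rangle\|_k\le Ck$ for each of the $2m$ test functions. Thus $\|[\Lambda g_0]\|_k\le Ck$.

Let $\xi_t=\cos t\,S^\top\xi+\sin t\,g_0$ for $0\le t\le\pi/2$. For $\psi\in C_c^\infty$, condition \eqref{kernel} and Gaussian integration by parts give
\begin{align*}
\frac d{dt}\E[\psi(\xi_t)\mid Z]&=\sin t\cos t\;\E[\tr\{(I-S^\top\tau S)\nabla^2\psi(\xi_t)\}\mid Z]\\
&=\cos t\;\E[\langle\Lambda g_0,\nabla\psi(\xi_t)\rangle\mid Z].
\end{align*}
Apply F3, given $Z$, with $b_t(z)=\cos t\,\E[\Lambda g_0\mid\xi_t=z,Z]$. The endpoints of the path couple $S^\top\xi$ with a vector $g$ whose conditional law is standard Gaussian. By Jensen's inequality, $\|[S^\top\xi-g]\|_k\le\|[\Lambda g_0]\|_k\le Ck$.

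It remains to bound $[\xi-S^\top\xi]$. For $h=(I-S)\chi$, condition \eqref{kernel} gives $\E\langle\xi,h\rangle^k=(k-1)\E[\hat\nu(h^2)\langle\xi,h\rangle^{k-2}]$. By H\"older's inequality, \eqref{bern} and \eqref{res},
\[
\|\langle\xi,h\rangle\|_k^2\le k\|\hat\nu(h^2)\|_k\le Ck^2 .
\]
So $\|[\xi-g]\|_k\le Ck$, and Markov's inequality completes the proof.
\end{proof}

\subsection{The design-based approximation}
Fix $|a_i|\le1$, put $v_i=(a_i,1)$, and define $\|z\|_a=\max_j|\sum_{i\le j}z_iv_i|$. When Lemma \ref{stein} is applied, such vectors are divided by $\sqrt2$.

We twice use the following \emph{layer principle}. Let $\Xi=\sum_l\Xi_l$ be a finite sum of martingale differences for a filtration $(\mathcal F_l)$. Suppose each $\Xi_l$ has been coupled with a centered Gaussian vector that has the same covariance and is independent of $\mathcal F_{l-1}$. Draw the $l$-th Gaussian vector from its conditional law given $\mathcal F_l$, with fresh randomness. It is then independent of its predecessors. The sum of these vectors is therefore Gaussian with the covariance of $\Xi$, and the coupling errors add.

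In the next proof, rounding errors are stored in a vector that remains Gaussian. A device of this kind appears in the discrepancy algorithm of \cite{LSS}.

\begin{Lemma}\label{signs}
A vector $\varepsilon$ of at most $e^{2k}$ independent symmetric signs can be coupled with a standard Gaussian vector $g$ so that $\|\varepsilon-g\|_a\le Ck$ w.h.p. The constants are absolute.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Let $M$ be a power of $2$ in $[C_0k,2C_0k)$, with $C_0$ a large absolute constant. Cut the indices into consecutive blocks of length $M$. Within all blocks, including an incomplete last one, the partial sums of $\varepsilon_iv_i$ and $g_iv_i$ are $O(k)$ w.h.p. So it suffices to couple the sums over complete blocks.

In each block rank the $a_i$, and call the residue classes of the ranks modulo $M/2^l$ the nodes of level $l$. A node $I$ of level $l\ge1$ has $2^l$ elements. It splits into two nodes $I',I''$ of level $l-1$ whose ranks alternate. The means of the $a_i$ over these nodes therefore satisfy $|\bar a_{I'}-\bar a_{I''}|\le2^{2-l}$. With $T_I=\sum_{i\in I}\varepsilon_i$ and $\bar v_b=(\bar a_b,1)$, the sum over block $b$ is
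\[
T_b\bar v_b+(1,0)\sum_{I\subset b,\ |I|\ge2}\zeta_I,\qquad\zeta_I=\tfrac12(\bar a_{I'}-\bar a_{I''})(T_{I'}-T_{I''}).
\]
Reveal the $T_I$ from the top level downwards. This gives a martingale decomposition, with one layer for the $T_b$ and one for each level $l\ge1$.

\emph{The layer of level $l$.} Condition on the totals of level $l$, and let $m_I\le2^{l-1}$ be the number of minority signs in $I$. The $\zeta_I$ are conditionally independent, and $\zeta_I=c_IK_I$ with $|c_I|\le2^{3-l}$. Here $K_I$ is the centered number of minority signs in $I'$. It is hypergeometric, so $\Var K_I\ge m_I/8$ and, by Hoeffding's inequality, $\E e^{tK_I}\le e^{m_It^2/8}$. Hence F1 applies with $\lambda=c2^{l/2}$. It replaces the $\zeta_I$ by Gaussian variables with the same conditional variances $s_I^2\le C2^{-l}$.

Unconditionally, the $s_I^2$ are independent. Apply Lemma \ref{stein} with one cell for each node, $v=(1,0)$, $\hat\nu\{I\}=2^ls_I^2$, $\nu=\E\hat\nu$, $Z$ the totals of level $l$, and $k+2l$ in place of $k$. Condition \eqref{bern} is Bernstein's inequality. The error of the two steps is at most $C2^{-l/2}(k+2l)$, except with probability $Ce^{-k-2l}$. Both bounds are summable in $l$.

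\emph{The top layer.} Let $T$ be a sum of $M$ signs. We construct a continuous substitute for it. By Cauchy's integral for the beta function,
\[
\phi(x):=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\cos^Mt\,\cos(tx)\,dt=\frac{2^{-M-1}M!}{\Gamma(1+\frac{M+x}2)\,\Gamma(1+\frac{M-x}2)} .
\]
For $|x|=M+2y$ with $y>0$, the reflection formula gives $|\phi(x)|\le2^{-M}|\sin\pi y|/\{y(y+1)\}$. Thus $\int_{|x|>M}|\phi|\le C2^{-M}$, and $\int\phi=1$ by Fourier inversion. Let $T'$ have density proportional to $\phi$ on $[-M,M]$, where $\phi$ is positive.

Let $\gamma$ be an independent centered Gaussian variable with variance in $[M/2,M]$. The Fourier transforms of $\phi$ and of the law of $T$ agree on $[-\pi/2,\pi/2]$. So the densities of $T+\gamma$ and $T'+\gamma$ differ uniformly by at most $Ce^{-cM}$. Both have Gaussian tails outside $[-2M,2M]$. Hence
\begin{equation}\label{tv}
d_{TV}(T+\gamma,T'+\gamma)+|\Var T'-M|\le Ce^{-cM}.
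\end{equation}

Start with $G_0\sim N(0,MI_2)$, independent of the $T_b$. At block $b$ write $G_{b-1}=\gamma\bar v_b+G^\perp$ with $G^\perp$ orthogonal to $\bar v_b$, so that $\Var\gamma\in[M/2,M]$. By \eqref{tv}, from $(T_b,\gamma)$ and fresh randomness we can generate an independent pair $(T_b',\gamma')$, distributed as $(T',\gamma)$, such that $T_b+\gamma=T_b'+\gamma'$ except with probability $Ce^{-cM}$. Put $G_b=\gamma'\bar v_b+G^\perp$. By induction, $T_1',\dots,T_b',G_b$ are independent and $G_b\sim N(0,MI_2)$. If $C_0$ is large, then w.h.p., for all $j$,
\[
\Big|\sum_{b\le j}(T_b-T_b')\bar v_b\Big|=|G_j-G_0|\le Ck .
\]

The variable $T'$ satisfies $\E[T'\psi(T')]=\E[\tau_0(T')\psi'(T')]$ with $\tau_0(x)=\phi(x)^{-1}\int_{|x|}^My\phi(y)\,dy$. Put $\ell=-\phi'/\phi$. The bounds $1/(1+y)\le(\log\Gamma)''(1+y)\le1/y$ give
\[
(M-x)\ell(x)\le x\le(M+2)\ell(x),\qquad0\le x<M .
\]
In particular $\phi(y)\le\phi(x)e^{-(y-x)^2/(2M+4)}$ for $0\le x\le y\le M$. Inserting the two bounds in $\tau_0$ and integrating by parts yields $M-|x|-C\sqrt M\le\tau_0(x)\le M+2$. Since $\phi(0)\le C/\sqrt M$, both $T'$ and $\tau_0(T')-\E\tau_0(T')$ are sub-Gaussian with variance proxy $CM$.

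So Lemma \ref{stein} applies with one cell for each block, vectors $\bar v_b$, $\hat\nu\{b\}=\tau_0(T_b')$, $\nu\{b\}=\Var T'$, $\langle\xi,h\rangle=\sum_bT_b'h(b)$ and constant $Z$. It replaces the $T_b'$ by independent Gaussian variables, with error $Ck$. By \eqref{tv}, rescaling these to variance $M$ costs $O(1)$ w.h.p. The layer principle completes the proof.
\end{proof}

\begin{Lemma}\label{poisson}
Let $D_i$ be independent Bernoulli$(p_i)$ variables with $d=\sum p_i(1-p_i)\le e^k$. There are independent $g_i\sim N(0,p_i(1-p_i))$ with $\|D-p-g\|_a\le Ck$ w.h.p. The constants are absolute.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Group the indices into at most $d+1$ consecutive cells, each of total variance at most $2$. By the inequalities of Bernstein and L\'evy, partial sums within cells are $O(k)$ w.h.p. So it suffices to couple the cell sums.

By approximation, we may assume that all $p_i$ are multiples of $2^{-J}$, provided the constants do not depend on $J$. Round one binary digit at a time, as in \cite{LSV}: for $j=J,\dots,1$, add an independent symmetric $\pm2^{-j}$ to each coordinate that is currently an odd multiple of $2^{-j}$. The final values lie in $\{0,1\}$, are independent, and have means $p_i$. Thus
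\[
D_i-p_i=\sum_j2^{-j}b_{ij}\varepsilon_{ij},
\]
where $b_{ij}\in\{0,1\}$ is determined by the earlier rounds. The $b_{ij}$ are independent across $i$.

Put $k_j=k+2j$. Since $\sum_i\E b_{ij}\le4^jd\le e^{k_j}$, we have $\sum_ib_{ij}\le e^{2k_j}$ except with probability $e^{-k_j}$. Given the earlier rounds, Lemma \ref{signs} replaces the signs of round $j$ by Gaussian variables. Then apply Lemma \ref{stein} with the cells above, vectors $v_i$, $\hat\nu\{i\}=b_{ij}$, $\nu=\E\hat\nu$, and $Z$ the earlier rounds. Using $k_j$ in both lemmas, round $j$ has error at most $C2^{-j}k_j$, except with probability $Ce^{-k_j}$. Sum over $j$ by the layer principle.
\end{proof}

The next estimates are classical; compare \cite{Haj}. We include the argument to make their uniformity clear.

\begin{Lemma}\label{local}
Let $S$ be a sum of independent Bernoulli$(p_i)$ variables, with mean $\mu$ and variance $d$. The constants below are absolute.

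(a) If $d\ge C$, then $\max_j\Pr(S=j)\le Cd^{-1/2}$ and, for integer $\mu+t$ with $|t|\le cd$,
\[
\Pr(S=\mu+t)=(2\pi d)^{-1/2}\exp\{-t^2/(2d)+O(|t|^3d^{-2}+d^{-1/2})\}.
\]

(b) Let $\mu=n$, and let $\pi_i'$ be the inclusion probabilities given $S=n$. If $d\ge C$ or $\sum\pi_i'(1-\pi_i')\ge C$, then $|\pi_i'-p_i|\le Cp_i(1-p_i)/d$ for all $i$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
Comparing the factors one at a time gives $|\E e^{iu(S-\mu)}-e^{-du^2/2}|\le Cd|u|^3e^{-cdu^2}$ for $|u|\le\pi$. Fourier inversion yields the uniform bound and, for $|j-\mu|\le1$,
\[
\Pr(S=j)=(2\pi d)^{-1/2}+O(d^{-1}),\qquad\Pr(S=j)-\Pr(S=j-1)=O(d^{-3/2}).
\]
The cumulant generating function $K$ of $S$ satisfies $|K'''|\le K''$. So the exponential tilt with mean $\mu+t$ has parameter $t/d+O(t^2/d^2)$ and variance $d+O(|t|)$. The first estimate, applied to the tilted law, proves (a).

For (b), apply both estimates to the sum without its $i$-th term. They show that the odds of $\pi_i'$ and of $p_i$ have ratio $1+O(1/d)$ when $d$ is large. Finally, $n$ is a mode of $S$ \cite{Dar}, so Chebyshev's inequality gives $\Pr(S=n)\ge c(1+d)^{-1/2}$. Hence
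\[
\sum\pi_i'(1-\pi_i')\le\sum\E[(D_i-p_i)^2\mid S=n]\le Cd\sqrt{1+d},
\]
and $d$ is large whenever the left side is.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{fixed}}]
We may assume that $|a_i|\le1$ and that $d$ is large. Let $k$ be the least even integer above $(q+2)\log d$. By Lemma \ref{local}(b), replacing the $\pi_i$ by the parameters $p_i$ changes the centering by $O(1)$ and the variances by factors $1+O(1/d)$. This costs $O(1)$ w.h.p., so we take $\pi=p$.

Put $\xi=D-p$. The law of $g^\circ$ is that of $g$ conditioned to have sum zero. Split the indices into two consecutive parts with variances $d_1,d_2=d/2+O(1)$. Superscripts denote restrictions to these parts, and $\Sigma z$ is the sum of the coordinates of $z$.

\emph{Step 1: one part.} We couple $\xi^{(1)}$ and $g^{\circ(1)}$ within $Ck$ w.h.p. Let $(\tilde\xi,\tilde g)$ be the pair of Lemma \ref{poisson} on the first part, with joint law $\mathsf P$. Put $T=\Sigma\tilde\xi$, $z=\Sigma\tilde g/\sqrt d$ and $\epsilon=k/\sqrt d$. Let $T_1,T_2$ be the centered Poisson sample sizes of the two parts. Relative to the laws of $\tilde\xi$ and $\tilde g$, those of $\xi^{(1)}$ and $g^{\circ(1)}$ have densities $r(T)$ and $r_0(z)$, where
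\[
r(t)=\frac{\Pr(T_2=-t)}{\Pr(T_1+T_2=0)},\qquad r_0(z)=\sqrt{d/d_2}\;e^{-dz^2/(2d_2)} .
\]
Both are bounded by $C$. W.h.p.\ we have $\|\tilde\xi-\tilde g\|_a\le Ck$ and $z^2\le Ck$. On this event Lemma \ref{local}(a) gives
\[
|r(T)-r_0(z)|\le C\epsilon(1+|z|)\,r_0(z).
\]
Under the law $r(T)\mathsf P$, the vector $\tilde\xi$ is distributed as $\xi^{(1)}$ and is still within $Ck$ of $\tilde g$ w.h.p. Let $\mu$ be the law of $\tilde g$ under $r(T)\mathsf P$, and let $\gamma$ be the law of $g^{\circ(1)}$. For every Borel set $A$,
\[
|\mu(A)-\gamma(A)|\le C\epsilon\int_A(1+|z|)\,d\gamma+Ce^{-k}.
\]
Apply this to whichever of $A$ and its complement has $\gamma$-measure at most $1/2$. Under $\gamma$, $z$ is centered Gaussian with variance at most $1$. So, with $\gamma(A)=\Phi(s)$,
\[
\mu(A)\le\gamma(A)+C_1\epsilon\,\Phi'(s)+Ce^{-k}.
\]
If $s^2>2k$, the middle term is at most $Ce^{-k}$. Otherwise, since $\epsilon\sqrt k$ is small, F4 gives $\gamma(A+2C_1\epsilon\mathcal B)\ge\gamma(A)+C_1\epsilon\Phi'(s)$. Every $h\in\mathcal B$ has $\|h\|_a\le\sqrt{2d}$, because each coordinate of a partial sum has variance at most $d$. Hence $\mu(A)\le\gamma(A^{Ck})+Ce^{-k}$ in both cases, and F5 completes the step. The same argument applies to the second part.

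\emph{Step 2: both parts.} Let $\beta=(\sigma_i^2/d_1)$ on the first part, so that $\|\beta\|_a\le\sqrt2$. Write $g^{\circ(1)}=\hat g+\beta Z$, where $Z=\Sigma g^{\circ(1)}=-\Sigma g^{\circ(2)}$. The vector $\hat g$ is independent of $g^{\circ(2)}$.

Construct $(\xi^{(1)},\hat g,Z)$ by Step 1, and put $T=\Sigma\xi^{(1)}$. Draw $T'$ afresh from the conditional law of $T$ given $Z$. Then $T'$ has the law of $T$ and is independent of $\hat g$. Moreover $|T-Z|+|T'-Z|\le Ck$ w.h.p.

Given all these variables, draw $\xi^{(2)}$ and $\xi'$ from the centered Bernoulli law on the second part, conditioned to have sums $-T$ and $-T'$ respectively. Use the ordered coupling of F6, so that $\|\xi^{(2)}-\xi'\|_a\le\sqrt2\,|T-T'|$. The vector $(\xi^{(1)},\xi^{(2)})$ has the law of $\xi$. The vector $\xi'$ has the law of $\xi^{(2)}$ and is independent of $\hat g$.

By Step 1, couple $\xi'$ with a copy $g'$ of $g^{\circ(2)}$, still independently of $\hat g$. Then $(\hat g-\beta\Sigma g',\,g')$ has the law of $g^\circ$. W.h.p.\ $|\Sigma g'+Z|\le Ck$, so this vector is within $Ck$ of $(\xi^{(1)},\xi^{(2)})$.
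\end{proof}

\subsection{Superpopulation and resampling}
Write $Y=F^{-1}(U)$ with $U$ uniform, randomizing at the atoms of $F$. Each process for $Y$ is the corresponding process for $U$ evaluated at $F(y)$. We therefore assume that $Y$ is uniform on $[0,1]$, and write $\one_y$ for the indicator of $\{Y\le y\}$. We may also assume that $n$ is large. Let $k$ be the least even integer above $(2q+2)\log n$, and put $\epsilon=\sqrt{k/n}$.

Call a population \emph{regular} if $\bar x=N^{-1}\sum x_i\ge1-\delta/2$. By Hoeffding's inequality, this fails with probability at most $e^{-cN}$. A regular population has $\max\pi_i\le1-\delta/2$ and $\delta n/2\le d\le n$.

For a law $Q$ of $(Y,X)$ with $\mu_Q=Q(x)$, let $\nu_Q=(x/\mu_Q)(1-fx/\mu_Q)\,Q$. Let $\G_Q$ be Gaussian white noise with control measure $\nu_Q$. For a function $a$ of $x$, define
\[
V_Q^a(y)=\G_Q(a\one_y)-\frac{\nu_Q(a\one_y)}{\nu_Q(1)}\,\G_Q(1).
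\]
Computing covariances shows that the first Gaussian process for the superpopulation $Q$ is
\begin{equation}\label{rep}
W_{1,Q}=\mu_Q\{V_Q^{1/x}-F_Q\,V_Q^{1/x}(1)\},
\end{equation}
where $F_Q(y)=Q(\one_y)$. The second is $W_{2,Q}(y)=\G_Q'(\one_y)-F_Q(y)\G_Q'(1)$, with $\G_Q'$ an independent white noise with control measure $Q$. If $Q$ is random, these processes are set to zero on the exceptional event where they are undefined.

\begin{Lemma}\label{stab}
Assume H1--H3. Let $m$ be a random finite measure, almost surely zero on each fixed $H$-null set, such that for all bounded $\varphi$
\begin{equation}\label{mom}
\|m(\varphi)-H(\varphi)\|_k\le C\{\epsilon\,H(\varphi^2)^{1/2}+\epsilon^2|\varphi|_\infty\}.
\end{equation}
Put $Q=m/m(1)$. Then $|\mu_Q-1|+\|F_Q-F\|\le C\epsilon$ w.h.p. For each $|a|\le1$, there is a copy of $V_H^a$, independent of $m$, with $\|V_Q^a-V_H^a\|\le Ck/\sqrt n$ w.h.p. The same holds for $W_{2,Q}$ and $W_{2,H}$.
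\end{Lemma}

\begin{proof}[\textbf{Proof}]
Use the $n$ cells $\{(b-1)/n<Y\le b/n\}$. By \eqref{mom} and $n^{1/k}\le e$, w.h.p.\ every cell has $m$-mass at most $Ck/n$. In the same way, for each fixed $\varphi$ bounded by $C$,
\begin{equation}\label{unif}
\sup_y|(m-H)(\varphi\one_y)|\le C\epsilon\quad\text{w.h.p.},
\end{equation}
first at the cell boundaries and then everywhere. This proves the first assertion.

Apply Lemma \ref{stein} with $v=(a,1)/\sqrt2$, $\nu=n\nu_H$, $\hat\nu=nx(1-fx)m$ and $Z=m$. Condition \eqref{bern} follows from \eqref{mom}, because $x(1-fx)\le1/\delta$. The lemma couples a white noise $\widehat\G$, with control measure $\hat\nu/n$, with a copy of $\G_H$ independent of $m$. Their values at $1$, and at $a\one_y$ for cell boundaries $y$, differ by at most $Ck/\sqrt n$ w.h.p. Each cell has control measure at most $Ck/n$, so L\'evy's inequality extends this to all $y$.

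By \eqref{unif} and H3, w.h.p.\ $\nu_Q$ has density $1+O(\epsilon)$ with respect to $\hat\nu/n$, uniformly. Obtain $\G_Q$ by multiplying $\widehat\G$ by the square root of this density. The difference has total control measure $O(\epsilon^2)$, so it contributes at most $C\epsilon\sqrt k=Ck/\sqrt n$ w.h.p.

Finally, by \eqref{unif} and $\nu_H(1)\ge\delta$, the coefficients $\nu_Q(a\one_y)/\nu_Q(1)$ differ from those for $H$ by $O(\epsilon)$. They multiply a variable that is $O(\sqrt k)$ w.h.p. This proves the assertion for $V^a$. For $W_2$, repeat the argument with $\hat\nu=nm$, $\nu=nH$ and $a=1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{main}}]
Suppose first that $P=R$. Put
\[
A^a(y)=n^{-1/2}\sum_i(D_i-\pi_i)\,a(x_i)\one(y_i\le y).
\]
Note that $\nu_{H_N}$ gives mass $\pi_i(1-\pi_i)/n$ to unit $i$. For a regular population, Proposition \ref{fixed}, with units sorted by $y_i$, therefore couples $A^a$ with $V_{H_N}^a$. Bernstein's inequality gives \eqref{mom} for $m=H_N$. By Lemma \ref{stab}, for $|a|\le\kappa$ there is a copy of $V_H^a$, independent of the population, with
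\begin{equation}\label{lin}
\|A^a-V_H^a\|\le C\kappa k/\sqrt n\quad\text{w.h.p.}
\end{equation}
With $A=\bar xA^{1/x}$, the definition of the H\'ajek estimator gives the identity
\[
W_n^H=\frac{A-F_NA(1)}{1+A(1)/\sqrt n}.
\]
W.h.p.\ we have $|\bar x-1|+\|F_N-F\|\le C\epsilon$. We also have $\|V_H^{1/x}\|\le C\sqrt k$ w.h.p., because $\nu_H(x^{-2})\le\E X^{-1}\le1/\delta$. Comparing with \eqref{rep}, we find that w.h.p.
\begin{equation}\label{ratio}
\|W_n^H-W_1\|\le C\big(\|A^{1/x}-V_H^{1/x}\|+k/\sqrt n\big)
\end{equation}
whenever the norm on the right is at most a constant. By H4, \eqref{lin} applies to $a=1/x$ with $\kappa=1/\delta$.

Construct $W_2$ by F2 from the population and fresh randomness. It is then independent of $W_1$. The total error exceeds $C\log n/\sqrt n$ with probability at most $Cn^{-2q}$, and Markov's inequality gives Claim 1 for $R$. For general $P$, couple the two samples, given the population, so that they differ with probability $\Delta$. Claim 2 follows by taking expectations, with $q=1$.

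For Claim 3, put $\B(y)=\G_H(x^{-1}\one_y)+\sqrt f\,\G_H'(\one_y)$. Then
\begin{equation}\label{BM}
W(y)=\B(y)-y\B(1)-b(y)\G_H(1),\qquad b(y)=-f\,\E[XI_y]/\nu_H(1).
\end{equation}
The function $b$ has Lipschitz constant at most $C$. The process $\B$ has independent increments. Over an interval $J$, its increment has variance $\E[X^{-1}\one(Y\in J)]\in[\delta|J|,|J|/\delta]$.

Take $\lfloor1/h\rfloor$ disjoint intervals of length $h=\delta\log n/(4n)$. Since $\Phi(-\sqrt{\log n})/h\to\infty$, with probability tending to one $\B$ decreases over one of them by at least $\sqrt{\delta h\log n}=\frac\delta2\log n/\sqrt n$. The other terms in \eqref{BM} change by $O_P(h)$, uniformly over the intervals. On the other hand, $\widetilde F$ is nondecreasing, so $\sqrt n(\widetilde F-F)$ decreases by at most $\sqrt nh=\frac\delta4\log n/\sqrt n$. In every coupling the uniform distance is therefore at least $(\delta/8-o(1))\log n/\sqrt n$, with probability tending to one. For a general continuous $F$, use intervals of $F$-measure $h$.
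\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{heavy}}]
Again take $P=R$. Write $1/x=a+a'$ with $a'=x^{-1}\one(x<1/\kappa)$, and put $e_\kappa=\E a'(X)$. The bound \eqref{lin} applies to $a$. Complete $V_H^a$ to the full noise $\G_H$, independently of the population.

For a regular population, $n^{-1}\sum\pi_ia'(x_i)^2\le2H_N(a')$, and $\E H_N(a')=e_\kappa$. Also $\nu_H(a'^2)\le e_\kappa$. By Lemma \ref{local}(b), the design mean of $A^{a'}$ is $O(n^{-1/2})$ for either choice of $R$. Kolmogorov's inequality and F6 give
\[
\Pr\big(\|A^{a'}\|+\|V_H^{a'}\|>t+Cn^{-1/2}\big)\le Ce_\kappa/t^2+e^{-cN}.
\]
The bound \eqref{ratio} does not use H4, so we conclude as in the previous proof.
\end{proof}

\begin{Lemma}\label{designs}
Under H1--H3, Sampford and Pareto sampling satisfy $\Delta\le C/\sqrt n$ on regular populations, when $R$ has parameters $p_i=\pi_i$.
\end{Lemma}

\begin{proof}[\textbf{Proof}]
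Both designs have a density with respect to $R$ proportional to $\sum c_iD_i$; see \cite{BTL}. For Sampford sampling, $c_i=1-\pi_i$. For Pareto sampling, put $o_i=\pi_i/(1-\pi_i)\le2/\delta$. Then $c_i$ is the mean of $(1+o_ie^u)^{-1}$ under the density proportional to $e^{nu}\prod_j(1+o_je^u)^{-1}$, $u\in\R$. This density is log-concave with mode $0$, and its logarithm has second derivative of order $-d$ on $[-1,1]$. For large $n$, it puts at least half of its mass on $u\le1$.

In both cases $c\le c_i\le1$. So $\sum c_iD_i\ge cn$, while its variance under $R$ is at most $n$ by F6. The assertion follows from the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{boot}}]
At the cost of an event of probability $\E\Delta$, take $P=R$. For a regular population, let $m$ give mass $D_i/(nx_i)$ to $(y_i,x_i)$, so that $\widehat H=m/m(1)$. Otherwise put $m=H$. We check \eqref{mom}. For a regular population,
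\[
m(\varphi)-H_N(\varphi)/\bar x=n^{-1}\sum_i(D_i-\pi_i)\varphi(y_i,x_i)/x_i .
\]
By Lemma \ref{local}, we have $\sum|p_i-\pi_i|\le C$ and $cf\le p_i\le Cf$, and the Poisson design has size $n$ with probability at least $c/\sqrt n$. Conditioning on the size thus multiplies $L^k$ norms by at most $(C\sqrt n)^{1/k}\le C$. By Bernstein's inequality, the conditional $L^k$ norm of the right side is at most $C\{\epsilon H_N(\varphi^2)^{1/2}+\epsilon^2|\varphi|_\infty\}$. Bernstein's inequality for the population gives
\[
\|H_N(\varphi^2)\|_k\le C\{H(\varphi^2)+\epsilon^2|\varphi|_\infty^2\},\qquad\|\bar x-1\|_k\le C\epsilon ,
\]
as well as \eqref{mom} for $H_N$. Together these prove \eqref{mom} for $m$.

By Lemma \ref{stab}, w.h.p.\ $\widehat H$ satisfies H3 and H4 with $\delta/2$, after rescaling $X$. The two phases are exactly the model of Section \ref{s2} with superpopulation $\widehat H$. The constants in Proposition \ref{main} are uniform, so it couples $(W_n^{H*},W_N^*)$ with $(W_{1,\widehat H},W_{2,\widehat H})$. The error is at most $C\log n/\sqrt n$, except with conditional probability $Cn^{-q}+\E^*\Delta^*$.

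Next apply Lemma \ref{stab} to the two components, independently given $m$, and use \eqref{rep}. This gives a pair whose conditional law is that of $(W_1,W_2)$, and which is within $Ck/\sqrt n$ of $(W_{1,\widehat H},W_{2,\widehat H})$ w.h.p. Markov's inequality turns this into a conditional bound, and Claim 1 follows. Claim 2 follows from Proposition \ref{main} and the triangle inequality for $\rho$.

The upper bound in Claim 3 follows from Claim 2 and Lemma \ref{designs}. For the lower bound, Lemma \ref{designs} allows us to take both designs rejective. Let $h=c_0\log n/n$, with $c_0$ small, and take $\lfloor1/h\rfloor$ disjoint cells of length $h$. Call an interval \emph{heavy} if it lies in one cell and has $\widehat F_H$-mass in $[2h,3h]$. The sampled values are almost surely distinct, and their masses lie in $[\delta^2/n,\delta^{-2}/n]$. For large $n$, every cell with at least $j=\lceil2nh/\delta^2\rceil$ sampled units therefore contains a heavy interval.

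For a regular population, the Poisson sample with parameters $p_i$ contains a Bernoulli sample of rate $cf$. The cell counts of the latter are unconditionally multinomial. Each is at least $j$ with probability at least
\[
(cnh/j)^je^{-2cnh}\ge n^{-Cc_0}\ge n^{-1/8},
\]
if $c_0$ is small. By negative association and the Chernoff bound, fewer than $n^{3/4}$ cells do so with probability at most $\exp(-cn^{3/4})$. Conditioning on the sample size costs a factor $C\sqrt n$. So, with probability tending to one, there are $n^{3/4}$ disjoint heavy intervals.

Fix such a sample, with $\widehat H$ satisfying H3 and H4 for $\delta/2$. For a regular pseudo-population, the Poisson resample is contained in a Bernoulli sample of rate $\min(1,Cf)$. The latter misses a given heavy interval with probability at least $e^{-Cnh}\ge n^{-1/8}$. By negative association, it meets all of them with probability at most $\exp(-n^{5/8})$. Conditioning on the size again costs a factor $C\sqrt n$.

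Thus, with $\Pr^*$-probability tending to one, the resample misses a heavy interval. Over that interval $W^{H*}$ decreases by at least $2\sqrt nh$. No path of $W^H$ decreases there by more than $\sqrt nh$. Hence $\rho^*\ge\sqrt nh/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{band}}]
Let $G$ be the distribution function of $\|W\|$. We have
\[
\Var W(\tfrac12)\ge\Var W_1(\tfrac12)=\min_u\nu_H\big((x^{-1}I_{1/2}-u)^2\big)\ge c,
\]
because $x^{-1}I_{1/2}$ is at least $\delta/2$ on one set and at most $-\delta/2$ on another, each of $\nu_H$-mass at least $\delta^2/2$. So $G(t_0)\le(1-\alpha)/2$ for some $t_0=t_0(\delta,\alpha)>0$.

In \eqref{BM}, $W$ is independent of $\G_H(1)$. Anderson's inequality \cite{Bog} gives $G(t)\ge\Pr(2\|\B\|\le t)\ge c(\delta,t)>0$. Gaussian laws are log-concave, so $\log G$ is concave. Hence $G'(t)\le(2/t)\log\{1/G(t/2)\}\le C$ for almost every $t\ge t_0/2$.

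Put $r=\log n/\sqrt n$. By Propositions \ref{main} and \ref{boot} and Lemma \ref{designs}, the distribution function of $\|W^H\|$ and the conditional one of $\|W^{H*}\|$ are within $C_2r$ of $G$ on $[t_0,\infty)$. The second statement holds except with probability $Cn^{-1/2}$. For large $n$, choose $t_\pm\ge t_0$ with $G(t_\pm)=1-\alpha\pm2C_2r$. Outside the exceptional event, $t_-\le c_\alpha^*\le t_+$. The coverage probability is therefore within $3C_2r+Cn^{-1/2}$ of $1-\alpha$.
\end{proof}

\end{document}
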